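# Model-based Learners With Nearly One Update per Action Value

Claude

*Autonomous unpublished manuscript*

## Abstract

Incremental learners such as RTDP-RMAX act greedily on a table of action values and revise it one entry at a time. Their analysis allows each entry to be revised $O(1/(\epsilon(1-\gamma)^2))$ times. We determine almost exactly how far this count can be lowered. With $S$ states and $A$ actions, every greedy PAC-MDP learner needs $S(A-1)$ updates. For every $\eta>0$, we construct an efficient PAC-MDP learner that never makes more than $SA+O(S^{1+\eta})$. This bound holds in all finite MDPs, without resets, and does not depend on the discount factor, the accuracy or the confidence. The main tool is a method for maintaining a policy that leads to a shrinking set of unknown states while changing an almost linear number of actions in total.

## 1 Introduction

This paper asks how often a reinforcement-learning agent must change its mind. Strehl, Li and Littman (2006) showed that a model-based agent can learn with a single Bellman backup per step. Their general framework applies to agents that act greedily on a table, and its central quantity includes the number of changes made to that table. For their algorithm RTDP-RMAX, they bound this number by $2SA/(\epsilon(1-\gamma)^2)$.

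Later methods remove the polynomial dependence on $1/\epsilon$ but keep a factor of the horizon $1/(1-\gamma)$. There is a natural reason for this. When one unknown state becomes known, the best way to reach the next may differ almost everywhere. A state can keep a slightly outdated action, but the losses multiply along a trajectory. It therefore seems that each state must react to relative changes as small as $1-\gamma$.

We show that the horizon factor is unnecessary. Our algorithm, ROUTE-RMAX, has polynomial sample complexity and makes at most $SA+O(S^{1+\eta})$ updates over its infinite lifetime, for any fixed $\eta>0$. A simple example shows that $S(A-1)$ updates are needed just to try every action. So the optimal count is $(1+o(1))SA$ whenever $A$ grows at least as a fixed power of $S$, and it is determined up to a factor $O(S^\eta)$ in general. A second example shows that RTDP-RMAX itself cannot avoid the horizon factor.

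## 2 Definitions and Notation

We consider a finite MDP $M=\langle S,A,T,R,\gamma\rangle$ with random rewards in $[0,1]$ and $0\le\gamma<1$. The letters $S$ and $A$ also stand for the numbers of states and actions, both at least 2. We write $H=1/(1-\gamma)$, and $V^*$ and $Q^*$ for the optimal value functions.

We repeatedly use one standard fact. Suppose a finite decision process is discounted, or ends with probability at least $1-\gamma$ at every step. Then a single deterministic stationary policy is optimal from all states, even among history-dependent policies, and it can be found by linear programming.

## 3 Problem Definition

The learner is given $S$, $A$, $\gamma$ and $\epsilon,\delta\in(0,1)$. It follows one infinite trajectory $s_1,s_2,\dots$ from an arbitrary state. Let $\mathcal A_t$ be the non-stationary policy it follows from time $t$ on, given its history.

Following Kakade (2003), timestep $t$ is a *mistake* if $V^{\mathcal A_t}(s_t)<V^*(s_t)-\epsilon$. A learner is *PAC-MDP* if, with probability at least $1-\delta$, its number of mistakes is bounded by a polynomial in $S,A,H,1/\epsilon,1/\delta$. It is *efficient* if its computation per step is also polynomial.

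**Definition 1** *A **greedy learner** keeps a table $Q_t(s,a)$ and follows $\pi_t(s)=\arg\max_aQ_t(s,a)$, with ties broken in a fixed order. An **update** is a change to one entry. A **switch** is a pair $(t,s)$ with $\pi_{t+1}(s)\ne\pi_t(s)$.*

As in the framework of Strehl et al., the entries need not be value estimates. An update causes at most one switch. Conversely, any switch can be made with one update, by raising the new action's entry above the others. Minimizing updates is thus the same as minimizing switches. Bai et al. (2019) call the number of switches the *local switching cost*.

## 4 The Reinforcement-Learning Algorithm

Like $E^3$ (Kearns & Singh, 2002) and $R_{\max}$ (Brafman & Tennenholtz, 2002), our algorithm separates known states from unknown ones. The new part is how it travels to the unknown states, so we state that task first.

### 4.1 The Routing Problem

There is a set $\Omega$ of at most $n$ states, all initially *open*. An adversary, who sees all our decisions, *closes* states one at a time. On closing $v$, it reveals for each action $a$ a nonnegative vector $P(\cdot|v,a)$ on $\Omega$ of total mass at most $\gamma$. A walk taking action $a$ at $v$ moves according to this vector and *dies* with the remaining probability.

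Let $F$ be the current set of open states. Let $u(v)$ be the largest probability with which a walk from $v$ can reach $F$, so that $u=1$ on $F$. Closing a state never increases $u$.

**Definition 2** *A **partial policy** $\pi$ assigns actions to a set $\operatorname{dom}\pi$ of closed states. A walk following $\pi$ ends when it dies or leaves $\operatorname{dom}\pi$. For a set $G$ disjoint from $\operatorname{dom}\pi$, we call $\pi$ a **$p$-route to $G$** if, from every state of $\operatorname{dom}\pi$, the walk ends in $G$ with probability at least $p$.*

**Definition 3** *A **$(\theta,p)$-router** is a deterministic procedure that starts with the empty partial policy. After each closing, it outputs a $p$-route to $F$ whose domain contains every closed state with $u\ge\theta$. Its **cost** is the total number of times a state enters the domain, leaves it, or changes its action.*

Solving for the best route after every closing gives a router of cost at most $n^2$. We will lower this to $O(n^{1+\eta})$ while keeping $p$ polynomial in $\theta$.

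### 4.2 The ROUTE-RMAX Algorithm

Let $\theta=\epsilon/(8SH^2)$, and take a $(\theta,p)$-router for $n=S$ with $p\le\theta$. Set
$$\alpha=\frac{p}{2H},\qquad m=\left\lceil \frac{2}{\alpha^2}\Big(S+\ln\frac{8SA}{\delta}\Big)\right\rceil .$$

1. A state is open until it has been visited $mA$ times. There the agent takes the first action on $m$ successive visits, then the second, and so on.
2. When $v$ closes, its empirical rewards $\hat R$ and transitions $\hat T$ are frozen. The router receives $P(\cdot|v,a)=\gamma\hat T(\cdot|v,a)$.
3. Let $\hat M$ be the empirical model in which open states are absorbing and pay reward 1. The first time a closed state $v$ has $u(v)<\theta$, the agent stores an action $\bar a(v)$ that is optimal at $v$ in $\hat M$. This choice is never revised.
4. At a closed state $v$, the agent takes the router's action if there is one. Otherwise $u(v)<\theta$, and it takes $\bar a(v)$.

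### 4.3 Related Algorithms

$R_{\max}$ may switch every state each time it solves its model. This gives $O(S^2A)$ switches, or $SA+S^2$ if whole states are closed as above. Efroni et al. (2019) sharpened the learning guarantees of incremental planning, with algorithms that still update at every step.

The other known approach updates an entry only when its visit count has grown by a factor of about $1+1/H$ or less. Zhang et al. (2021) use such schedules in discounted MDPs, and the resulting bound on updates is of order $SAH$ at best.

In episodic MDPs, Bai et al. (2019) obtained $\tilde O(H^2)$ switches per table entry, and Zhang et al. (2020) obtained $\tilde O(H)$. Qiao et al. (2022) obtained tight bounds for a different measure, in which replacing the entire policy counts as one switch. To our knowledge, no earlier bound for our setting is nearly linear in $SA$ for all $S$, $A$ and $\gamma$.

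Our router draws on several earlier ideas. Balanced loads and market prices were used to limit reassignments in matching and matroid intersection (Bernstein et al., 2019; Buchbinder et al., 2024). Our price program is a variant of that of Eisenberg and Gale (1959). Spreading a flow so that deletions destroy little of it is the idea behind congestion balancing (Bernstein et al., 2020). Sparse occupation measures are standard for constrained MDPs (Altman, 1999), and Feinberg and Rothblum (2012) split such measures into sequences of neighboring deterministic policies. Rebuilding at several scales goes back to Bentley and Saxe (1980).

## 5 Theoretical Analysis

We begin with the lower bounds. We then show that any router yields a PAC-MDP learner, and finally construct a router of almost linear cost.

### 5.1 Lower Bounds

The first bound adapts the observation of Bai et al. (2019) that every action must be tried. For a randomized learner, past coin flips count as part of the history.

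**Proposition 1** *There is an MDP on which every deterministic greedy PAC-MDP learner makes at least $S(A-1)$ updates. A randomized one makes at least $S((1-\delta)A-1)$ in expectation.*

**Proof:** In $M_0$ the states form a cycle, every action moves one step forward, and all rewards are zero. Let $M_{s,a}$ differ only in that $(s,a)$ pays 1. The probability of never trying $(s,a)$ is the same in both MDPs.

In $M_{s,a}$, taking another action at $s$ loses $1>\epsilon$, so never trying $(s,a)$ causes infinitely many mistakes. This event therefore has probability at most $\delta$, and probability zero if the learner is deterministic. Trying $i$ actions at one state takes at least $i-1$ switches. $\square$

**Proposition 2** *For every value of its parameter $m$, there is an MDP on which RTDP-RMAX makes at least $SAH/2$ updates with probability at least $1/2$.*

**Proof:** RTDP-RMAX initializes all entries to $H$. Once the chosen pair has been tried $m$ times, it applies a Bellman backup in the empirical model. The analyzed version skips decreases smaller than $\epsilon/(2H)$.

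Let all rewards be zero. Let every action stay in place with probability $1-\beta$ and otherwise move forward along a cycle. During the first stay at $s$, the model there consists of self-loops. A backup thus changes the chosen entry from $V=\max_aQ(s,a)$ to $\gamma V$.

While $V>H/2$, this decrease lies in $(1/2,1]$ and is not skipped. Within $A(m+H+1)$ steps, all $A$ entries fall to $H/2$ or below, which takes at least $AH/2$ updates. For small enough $\beta$, every first stay lasts this long with probability at least $1/2$. $\square$

### 5.2 General Framework

**Proposition 3** *If the router has cost at most $C$, then ROUTE-RMAX makes at most $SA+C$ switches on every run. With probability at least $1-\delta$, its number of mistakes is*
$$O\!\left(\frac{SAmH^2}{p\,\epsilon}\ln\frac2\delta\right).$$

**Proof:** A state switches at most $A-1$ times while open, and at most once on closing. Every later switch coincides with a change made by the router. This proves the first claim.

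Call time $t$ *good* if every pair at every closed state satisfies $|\hat R-R|\le\alpha$ and $\|\hat T-T\|_1\le\alpha$. Think of the first $m$ samples of each pair as drawn in advance. By Hoeffding's inequality and a union bound over sets of next states, a pair fails with probability at most $2e^{-2m\alpha^2}+2^Se^{-m\alpha^2/2}$. So all times are good with probability at least $1-\delta/2$.

Two facts hold at good times.

*Stored actions are nearly optimal.* Let $e(v)=\max_a|Q^*_{\hat M}(v,a)-Q^*(v,a)|$. Then $e\le H$ on open states, and on closed states
$$e(v)\le2\alpha H+\max_a\sum_wP(w|v,a)e(w).$$
The function $2\alpha H^2+Hu$ satisfies this relation with equality and is at least $H$ on open states. By contraction, it bounds $e$. Hence $e(v)\le2H\theta$ when $\bar a(v)$ is stored, and
$$V^*(v)-Q^*(v,\bar a(v))\le4H\theta\le\frac{\epsilon}{2H}.\tag{1}$$

*The route works in $M$.* Replacing $\gamma\hat T$ by $\gamma T$ changes its success probabilities by at most some $\Delta$ satisfying $\Delta\le\alpha+\gamma\Delta$. They therefore remain at least $p-\alpha H=p/2$.

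Fix a good time $t$, and let $E_t$ denote expectation given the history. Let $\nu_t\ge t$ be the first time the agent is at an open state. Let $\sigma_t\ge t$ be the first time it is at an open state or in the router's domain. Neither the model nor the policy changes before $\nu_t$. With $\gamma^\infty=0$, the second fact gives
$$E_t[\gamma^{\nu_t-t}]\ge\tfrac p2\,E_t[\gamma^{\sigma_t-t}].$$
Telescoping (1) up to time $\sigma_t$ gives
$$V^*(s_t)-V^{\mathcal A_t}(s_t)\le\tfrac\epsilon2+H\,E_t[\gamma^{\sigma_t-t}].$$
So $E_t[\gamma^{\nu_t-t}]\ge p\epsilon/(4H)$ whenever a good time $t$ is a mistake.

At most $SAm$ steps occur at open states, so $\sum_t\gamma^{\nu_t-t}\le HSAm$ on every run. Given any history, the expected number of further mistakes at good times is therefore at most $W=4SAmH^2/(p\epsilon)$. By Markov's inequality, each further block of $\lceil2W\rceil$ such mistakes occurs with conditional probability at most $1/2$. The probability of $\lceil\log_2(2/\delta)\rceil$ blocks is at most $\delta/2$. $\square$

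Our router will be assembled from several partial policies. The *overlay* of a list $\pi_1,\dots,\pi_r$ uses, at each state, the first policy in the list that is defined there. Its cost is at most the sum of their costs.

**Proposition 4** *If each $\pi_i$ is a $p_i$-route to a subset of $D_{i-1}=F\cup\bigcup_{j<i}\operatorname{dom}\pi_j$, then the overlay is a $(p_1\cdots p_r)$-route to $F$.*

**Proof:** The overlay agrees with $\pi_i$ on $\operatorname{dom}\pi_i\setminus D_{i-1}$. From any such state, it therefore enters $D_{i-1}$ with probability at least $p_i$. Apply induction on $i$. $\square$

### 5.3 Routing to a Fixed Set of Gates

We first treat a simpler problem, in which the model is fixed and targets only disappear. If there are enough targets to share the traffic, each loss should disconnect only a few states.

Freeze a routing instance with at most $q$ closed states, where $q\ge1$. Let $\Gamma\subseteq\Omega$ be a set of *gates*, let $I$ be the set of closed states outside $\Gamma$, and let $Z\subseteq I$ be a set of *sources*. A walk moves within $I$ and stops at the first gate it meets. Dying, or reaching a state outside $I\cup\Gamma$, is the outcome $\bot$. For a policy $\pi$ on $I$, let $h^\pi(v,x)$ be the probability of outcome $x$ from $v$.

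Fix $0<\rho\le1/(8nH)$ and integers $c,\kappa\ge2$ and $k\ge1$ with $c^k>n$. A gate $x$ is a *neighbor* of $v$ if $h^\pi(v,x)\ge\rho$ for some $\pi$. Let $N(X)$ be the set of neighbors of members of $X$.

**Assumption E** *Every nonempty $X\subseteq Z$ has $|N(X)|>|X|/\kappa$.*

Most walks may die, and this obstructs counting arguments based on flow conservation. The next proposition reweights the transitions so that almost no flow is lost and no gate receives much. Given transition probabilities $\tilde P$ and a nonnegative vector $g$ indexed by pairs $(v,a)$ with $v\in I$, write
$$\mathrm{out}_g(v)=\sum_ag(v,a),\qquad \mathrm{in}_g(w)=\sum_{v,a}g(v,a)\tilde P(w|v,a).$$

**Proposition 5** *Let $\tau=\rho^{2k+2}$. Under Assumption E, there are distributions $\tilde P(\cdot|v,a)$ on $I\cup\Gamma\cup\{\bot\}$ and a vector $g\ge0$ with the following properties.*

*(a) Every path from $I$ to a gate is at most $1/\tau$ times as likely under $\tilde P$ as under $P$.*

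*(b) For all $v\in I$ and $x\in\Gamma$,*
$$\mathrm{out}_g(v)-\mathrm{in}_g(v)=\mathbf 1[v\in Z],\qquad \mathrm{in}_g(x)\le2c\kappa,\qquad \mathrm{in}_g(\bot)\le\tfrac12 .$$

*(c) The vector $g$ has at most $2q$ nonzero entries, and $\|g\|_1\le H/\tau$.*

**Proof:** *Choosing prices.* Give each gate a price $y_x=e^{z_x}\in[\rho^{2k+1},1]$, and give $\bot$ the price $\tau$. For a deterministic stationary policy $\pi$, define
$$\phi^\pi(v)=\sum_{x\in\Gamma}h^\pi(v,x)y_x+h^\pi(v,\bot)\tau,$$
$$\Phi_\pi(z)=\sum_{v\in Z}\ln\phi^\pi(v)-(c\kappa+2)\sum_{x\in\Gamma}z_x .$$
Let $\phi=\max_\pi\phi^\pi$, which lies in $[\tau,1]$, and let $\Phi=\max_\pi\Phi_\pi$. One policy maximizes all the $\phi^\pi(v)$ at once, so $\Phi$ is given by the same formula with $\phi$ in place of $\phi^\pi$.

Let $\xi=1/(4n)$, and fix any $z$ in the box with $\Phi(z)\le\min\Phi+\xi$. Each $\Phi_\pi$ is convex. By the minimax theorem, there is a distribution $\mu$ over policies such that $\Phi_\mu=E_\mu\Phi_\pi$ has the same minimum as $\Phi$. Since $\Phi_\mu\le\Phi$, the value $\Phi_\mu(z)$ is within $\xi$ of both $\min\Phi_\mu$ and $\Phi(z)$. In particular,
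$$E_\mu\sum_{v\in Z}\Big(1-\frac{\phi^\pi(v)}{\phi(v)}\Big)\le E_\mu\sum_{v\in Z}\ln\frac{\phi(v)}{\phi^\pi(v)}\le\xi.\tag{2}$$

Define the loads
$$\Lambda_x=E_\mu\sum_{v\in Z}\frac{h^\pi(v,x)y_x}{\phi^\pi(v)},\qquad \tilde\Lambda_x=E_\mu\sum_{v\in Z}\frac{h^\pi(v,x)y_x}{\phi(v)}.$$
Then $\tilde\Lambda_x\le\Lambda_x$, and (2) gives $\sum_x(\Lambda_x-\tilde\Lambda_x)\le\xi$.

The derivative of $\Phi_\mu$ in $z_x$ is $\Lambda_x-(c\kappa+2)$, and the second derivative is everywhere at most $n/4$. If the derivative exceeded 1 in absolute value, a step of length $1/n$ would lower $\Phi_\mu$ by more than $7/(8n)>\xi$. Such a step must leave the box. Since $\ln(1/\rho)\ge1$, it follows that
$$y_x\le\rho\ \Rightarrow\ \Lambda_x\ge c\kappa+1,\qquad y_x\ge\rho^{2k}\ \Rightarrow\ \Lambda_x\le c\kappa+3.\tag{3}$$

*No price is very small.* Let
$$N_i=\{x\in\Gamma:y_x\le\rho^{2(k-i)}\},\qquad X_i=\{v\in Z:\phi(v)\le\rho^{2(k-i)-1}\}.$$
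Suppose $0\le i<k$ and $N_i\neq\emptyset$. A source contributes at most 1 to $\sum_{x\in N_i}\tilde\Lambda_x$, and at most $\rho$ if it lies outside $X_i$. By (3),
$$(c\kappa+1)|N_i|-\xi\le|X_i|+n\rho,$$
so $|X_i|\ge c\kappa|N_i|$.

A neighbor $x$ of $v\in X_i$ has $\rho y_x\le\phi(v)$, and hence lies in $N_{i+1}$. Assumption E now gives $|N_{i+1}|>c|N_i|$. If $N_0$ were nonempty, we would get $|N_k|>c^k>n$, which is impossible.

So all prices exceed $\rho^{2k}$, and (3) gives $\tilde\Lambda_x\le c\kappa+3\le2c\kappa$. Every source has a neighbor, so $\phi\ge\rho^{2k+1}$ on $Z$.

*The flow.* Extend $\phi$ to gates by their prices. We use the Doob transform
$$\tilde P(w|v,a)=P(w|v,a)\,\frac{\phi(w)}{\phi(v)}\qquad(w\in I\cup\Gamma),$$
and assign the remaining mass to $\bot$. By the Bellman inequality for $\phi$, this remainder is at least $(1-\gamma)\tau/\phi(v)\ge\tau/H$. The probability of a path from $v$ to a gate $x$ is multiplied by $y_x/\phi(v)\le1/\tau$, which proves (a).

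Draw $\pi$ from $\mu$, and start one $\tilde P$-walk at every source. Let $g(v,a)$ be the expected total number of uses of $(v,a)$. The equalities in (b) hold, and $\mathrm{in}_g(x)=\tilde\Lambda_x$. Moreover, by (2),
$$\mathrm{in}_g(\bot)\le E_\mu\sum_{v\in Z}\Big(1-\frac{\phi^\pi(v)}{\phi(v)}+\frac\tau{\phi(v)}\Big)\le\xi+n\rho\le\tfrac12 .$$

Thus (b) defines a nonempty polyhedron of nonnegative vectors. All its points have $\|g\|_1\le H/\tau$, because $\mathrm{in}_g(\bot)\ge\|g\|_1\tau/H$. Replace $g$ by a vertex. Its support is no larger than the number of tight constraints in (b). The gates receive at most $q$ in total, so at most $\lfloor q/8\rfloor$ gate constraints are tight. The support therefore has size at most $q+\lfloor q/8\rfloor+1\le2q$. $\square$

The flow $g$ describes a randomized policy. We make it deterministic by treating its entries as quotas. The quotas are spent inside the computation, and no real experience is involved.

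**Proposition 6** *Suppose Assumption E holds and an adversary retires gates over time. One can maintain a $\rho^{4k+5}$-route to the unretired gates whose domain only shrinks and which undergoes at most $2q$ changes after it is first output. After $D$ retirements, at most $2c\kappa D$ sources lie outside its domain.*

We call this structure a *schedule*, and we call the sources outside its domain *lost*.

**Proof:** Keep a vector $r$, initially equal to $g$. Let $\pi(v)$ be the first action with $r(v,a)>0$, and leave $\pi(v)$ undefined if there is none. At the start and after each retirement, repeat the following for as long as possible.

> Find $v\in\operatorname{dom}\pi$ whose $\tilde P$-walk under $\pi$ ends at an unretired gate with probability less than $\rho\tau$. Let $d$ be the vector of expected uses of pairs by this walk. Subtract $\lambda d$ from $r$, with $\lambda$ as large as $r\ge0$ permits.

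Each repetition makes an entry of $r$ zero, and each change of $\pi$ is due to a different such entry. So the process stops, and there are at most $2q$ changes in total. When it stops, (a) shows that $\pi$ succeeds under $P$ with probability at least $\rho\tau^2=\rho^{4k+5}$.

It remains to count lost sources. Let $f=g-r$ be the sum of all the vectors $\lambda d$ subtracted so far.

- If $v\in I\setminus\operatorname{dom}\pi$, then $\mathrm{out}_f(v)=\mathrm{out}_g(v)$ and $\mathrm{in}_f(v)\le\mathrm{in}_g(v)$. Hence $\mathrm{out}_f(v)-\mathrm{in}_f(v)\ge\mathbf 1[v\in Z]$.
- If $v\in\operatorname{dom}\pi$, then none of the walks has ever ended at $v$. Hence $\mathrm{out}_f(v)-\mathrm{in}_f(v)\ge0$.

Summing over $I$ shows that the number of lost sources is at most the inflow of $f$ into $\Gamma\cup\{\bot\}$.

Since $f\le g$, the retired gates receive at most $2c\kappa D$, and $\bot$ receives at most $1/2$. Each $d$ has $\|d\|_1\ge1$, so the coefficients $\lambda$ sum to at most $H/\tau$. The unretired gates therefore receive at most $\rho H\le1/8$. The count is an integer, so it is at most $2c\kappa D$. $\square$

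### 5.4 Router Analysis

Two difficulties remain. First, Assumption E can fail, because many states may lie behind a few gates. We record such gates as bottlenecks and handle the states behind them in a later layer that allows larger loads.

Second, closing a state reveals new transitions. We handle newly closed states and lost sources with smaller routers, and rebuild when one of these fills up. The key point is that a bottleneck is retired at most once per layer, even across rebuilds.

**Proposition 7** *Let $L\ge1$ be an integer, $K=(40L^6)^L$, and $0<\theta\le1/(8nH)$. There is a $(\theta,\theta^K)$-router of cost at most $2(96L^4)^L\,n^{1+3/L}$. For fixed $L$, it runs in polynomial time.*

**Proof:** Set $k=L^2$, $b=\lceil n^{1/L}\rceil$ and $c=\lfloor n^{1/k}\rfloor+1$. By induction on $\ell$, we construct for every $\theta\le1/(8nH)$ a *level-$\ell$ router*. This is a $(\theta,\theta^{K_\ell})$-router of cost at most $C_\ell$ for instances with at most $b^\ell$ closings, where
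$$K_\ell=(40k^3)^\ell,\qquad C_\ell=b^{\ell+1}(12k^2c^2)^\ell .$$
The case $\ell=L$ gives the stated bounds, since $b^L\ge n$, $b\le2n^{1/L}$ and $c\le2n^{1/k}$.

At level 0, only one state $v$ closes. We assign it an action attaining $u(v)$ if $u(v)\ge\theta$. Now let $\ell\ge1$, and put
$$q=b^\ell,\qquad \theta_j=\theta^{k+2-j}\quad(0\le j\le k),\qquad\rho=\theta^{k+3}.$$

The router keeps *bottleneck sets* $B_0,\dots,B_k$. We have $B_0=\Omega$, while the others start empty and only grow. For closed $v$, let $w_j(v)$ be the largest probability of reaching $F$ from $v$ without being in $B_j$ at any time after the start, the arrival time included. Set $w_j=1$ on $F$.

The values $w_j(v)$ never increase as states close and the sets grow. Also $w_0=0$ on closed states.

*Rebuilding.* The run is divided into epochs, each of which begins with a rebuild. Set $U_0=F$. For $j=0,\dots,k-1$ in turn, take as gates and sources
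$$\Gamma_j=\{x\in B_j\setminus B_{j+1}:w_j(x)\ge2\theta_j\},$$
$$Z_j=\{v\notin U_j:w_{j+1}(v)\ge\theta_{j+1}\}.$$
Define neighbors as in Section 5.3. While some nonempty $X\subseteq Z_j$ has $|N(X)|\le|X|/c^{j+1}$, add $N(X)$ to $B_{j+1}$ and recompute the gates, sources and neighbors. Then set $U_{j+1}=U_j\cup Z_j$.

The sets $U_j,\Gamma_j,Z_j$ stay fixed for the epoch. By construction and monotonicity, throughout the epoch
$$v\notin U_j\ \Rightarrow\ w_j(v)<\theta_j.\tag{4}$$
In particular $F\cup\Gamma_j\subseteq U_j$, so the sources are closed and are not gates.

*There are few bottlenecks.* We claim that adding $N(X)$ to $B_{j+1}$ makes $w_{j+1}(v)<\theta_{j+1}$ for every $v\in X$. Let $\Gamma_j$ be the gate set just before the addition. Under any policy, a walk from $v$ that reaches $F$ and avoids the enlarged $B_{j+1}$ after its start is of one of three kinds.

1. It avoids $B_j$ after its start. By (4), this has probability less than $\theta_j$.
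2. It visits $\Gamma_j$. The first gate it meets is outside $N(X)$, so this has probability at most $n\rho\le\theta_j$.
3. It visits $B_j$ after its start but never visits $\Gamma_j$. Its last visit to $B_j$, at some time $t$, is then to a state with $w_j<2\theta_j$. The walk survives to time $t$ with probability at most $\gamma^t$. Summing over $t$, this case has probability at most $2H\theta_j$.

The total is at most $4H\theta_j<\theta_{j+1}$, as claimed.

Hence, for each $j$, a closed state belongs to at most one such set $X$ during the entire run. So the loops terminate, and
$$|B_j|\le\min\{q,n\}/c^j\qquad(1\le j\le k).\tag{5}$$
Since $c^k>n$, the set $B_k$ stays empty, and $w_k=u$.

*Running an epoch.* After the rebuild, $(\Gamma_j,Z_j)$ satisfies Assumption E with $\kappa=c^{j+1}$. Start a schedule $\mathcal S_j$ for it, for each $0\le j<k$.

For $1\le j\le k$, start a fresh level-$(\ell-1)$ router $\mathcal R_j$ with threshold $\rho$ on the state set $U_j$. It treats transitions out of $U_j$ as death. Let $F_j$ be its open set and $u_j$ its version of $u$. Define
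$$G_j=\{v\in U_j:u_j(v)\ge\rho\},\qquad F_0=G_0=F.$$
Initially $F_j=G_j=U_j$, and no source is lost.

After each closing, do the following for $j=0,\dots,k-1$. Retire the gates of $\mathcal S_j$ that are no longer in $G_j$. Then close states of $\mathcal R_{j+1}$, one at a time, until
$$F_{j+1}=G_j\cup(Z_j\cap\operatorname{dom}\mathcal S_j).\tag{6}$$
These sets only shrink, and they all contain $F$. So the transitions that $\mathcal R_{j+1}$ needs have already been revealed.

If some $\mathcal R_j$ would receive more than $q/b$ closings in total, abandon the epoch and rebuild at once. The output is the overlay of
$$\mathcal S_0,\ \mathcal R_1,\ \mathcal S_1,\ \mathcal R_2,\ \dots,\ \mathcal S_{k-1},\ \mathcal R_k.$$

*Correctness.* The schedule $\mathcal S_j$ routes to a subset of $G_j$. The router $\mathcal R_{j+1}$ routes to $F_{j+1}\subseteq G_j\cup\operatorname{dom}\mathcal S_j$. By its guarantee, $G_{j+1}\subseteq F_{j+1}\cup\operatorname{dom}\mathcal R_{j+1}$.

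So Proposition 4 applies, and the output is a route to $F$ whose domain contains $G_k\setminus F$. Its success probability is at least
$$\rho^{k(4k+5+K_{\ell-1})}\ge\theta^{4k^2(9k+K_{\ell-1})}\ge\theta^{K_\ell}.$$

Next we show that
$$v\notin G_j\ \Rightarrow\ w_j(v)<2\theta_j.\tag{7}$$
This is clear for $j=0$, and it follows from (4) if $v\notin U_j$. Otherwise, consider a walk counted by $w_j(v)$. It either reaches $F_j\supseteq F$ while staying in $U_j$, or leaves $U_j$ first. The first case has probability at most $u_j(v)<\rho\le\theta_j$. By (4), the second contributes at most $\theta_j$. This proves (7).

Taking $j=k$, every state with $u\ge\theta\ge2\theta_k$ lies in $G_k$. Thus the domain contains all the required states.

*Cost.* A gate retired from $\mathcal S_j$ is a closed member of $B_j$. By (7) and monotonicity, it never belongs to $\Gamma_j$ in a later epoch. So at most $q/c^j$ gates are retired at index $j$ over all epochs. For $j\ge1$ this follows from (5), and for $j=0$ from the bound on closings.

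By Proposition 6, the schedules at index $j$ lose at most $2c^{j+2}\cdot q/c^j=2c^2q$ sources over all epochs.

Within an epoch, (6) and $F_j\subseteq G_j$ give
$$|U_{j+1}\setminus F_{j+1}|\le|U_j\setminus F_j|+|Z_j\setminus\operatorname{dom}\mathcal S_j|.$$
Here $|U_0\setminus F_0|$ is the number of closings in the epoch. In an abandoned epoch, the closings and lost sources therefore number more than $q/b$ together. The number of epochs is at most
$$1+b(1+2kc^2)\le3kc^2b .$$
Each epoch costs at most $q$ for its first output and $k(2q+C_{\ell-1})$ afterward. The total is at most
$$3k^2c^2b\,(3b^\ell+C_{\ell-1})\le12k^2c^2b\,C_{\ell-1}=C_\ell .$$

*Running time.* The functions $u_j$ and $w_j$, the neighbor relation and the vertex $g$ come from linear programs. A violating set $X$ can be found by minimum-cut computations in the neighbor graph. Each schedule performs at most $2q$ subtractions, and each test for one solves a linear system.

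Proposition 5 needs only a $1/(4n)$-approximate minimizer of the convex function $\Phi$. For fixed $L$, its Lipschitz constant and the diameter of its box are polynomial, and a subgradient is obtained by solving an MDP. Projected subgradient descent therefore suffices. Finally, the recursion has depth $L$ and polynomial branching. $\square$

### 5.5 ROUTE-RMAX Analysis

We can now state the main result.

**Proposition 8** *Fix an integer $L\ge1$, and let $K=(40L^6)^L$. With the router of Proposition 7, ROUTE-RMAX is an efficient greedy PAC-MDP learner. On every run in every MDP, it makes at most*
$$SA+2(96L^4)^L\,S^{1+3/L}$$
*updates. With probability at least $1-\delta$, its number of mistakes is*
$$O\!\left(A\Big(\frac{8SH^2}{\epsilon}\Big)^{3K+2}\ln^2\frac{2A}{\delta}\right).$$

**Proof:** We have $\theta=\epsilon/(8SH^2)\le1/(8SH)$, so Proposition 7 applies with $n=S$ and gives $p=\theta^K$. Then $m=O(SH^2p^{-2}\ln(2A/\delta))$. Substitute this into Proposition 3 and use $S^2H^4/\epsilon\le\theta^{-2}$. Each switch is made with one update, as in Section 3. Apart from running the router, the agent solves at most $S$ empirical MDPs. $\square$

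#### 5.5.1 Remarks on the Bounds

Suppose $A\ge S^\eta$ for a fixed $\eta>0$, and choose $L>3/\eta$. Then the ratio between the bounds of Propositions 8 and 1 tends to 1 for deterministic learners as $S\to\infty$. In this regime, all the updates spent on travel and exploitation are a vanishing fraction of those needed to try each action.

The result has three limitations. For constant $A$, a factor $O(S^\eta)$ remains between the upper and lower bounds. The sample complexity is a polynomial of large degree, far above that of RTDP-RMAX. Finally, the saving is in updates only: choosing them takes polynomial time, but much more than one backup per step.

## 6 Conclusion

The number of updates needed for PAC-MDP learning is nearly the size of the table, whatever the horizon and accuracy. RTDP-RMAX can exceed this by a factor of order $1/(1-\gamma)$, and ROUTE-RMAX comes within an additive $O(S^{1+\eta})$ of the minimum. It remains open whether $SA+O(S)$ updates suffice, and whether the degree of the sample complexity must grow as $\eta$ shrinks.
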